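# Phase retrieval with one extra section forces a vector bundle to be flat

Claude

*Autonomous unpublished manuscript*

***Abstract*—Phase retrieval on the fibers of a real rank $n$ vector bundle requires at least $2n-1$ sections, and only trivial bundles attain this number. We ask what geometric structure is forced when one more section is allowed, and we prove that the bundle must be flat. For $n\geq 3$, phase retrieval with $2n$ sections is possible exactly when the bundle is pulled back from a circle. For $n=2$ we find a closed manifold which classifies phase retrieval with any given number of sections. For four sections and oriented bundles it is a Riemann surface of genus nine. Consequently, a nontrivial oriented plane bundle over a closed oriented surface of genus $g$ admits four such sections exactly when its Euler number $e$ is divisible by $8$ and satisfies Milnor's inequality $|e|\leq g-1$. We also find the least number of sections for the tangent bundle of every sphere, closed surface, and closed $3$-manifold. For $S^n$ with $n\neq1,3,7$, it is $2n+1$.**

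***Index Terms*—Phase retrieval, moving Parseval frames, flat bundles, Euler class.**

## I. Introduction

Let $H$ be a real Hilbert space of dimension $n$. Vectors $(f_i)_{i=1}^m$ form a *frame* of $H$ when they span $H$, or equivalently when the operator $S=\sum f_if_i^*$ is invertible. The frame is **tight** if $S$ is a scalar, **Parseval** if $S$ is the identity, and **equi-norm** if $\|f_i\|$ does not depend on $i$. It **does phase retrieval** if the numbers $|\langle v,f_i\rangle|$ determine every $v\in H$ up to sign. By [1], this is equivalent to the *complement property*: however the vectors are divided into two classes, one of the classes spans $H$. The least possible $m$ is therefore $2n-1$.

We let $H$ vary over the fibers $E_x$ of a vector bundle $E\to M$. Throughout, $M$ is a paracompact manifold, bundles are real and carry a continuous inner product, and sections and maps are continuous. We write $\underline{\mathbb R}^k$ for the trivial bundle and $\mu$ for the Möbius line bundle over $S^1$. Sections which form a Parseval frame in each fiber are called a *moving Parseval frame* [10].

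**Definition 1.** *The **phase retrieval number** $\operatorname{pr}(E)$ is the least size of a moving Parseval frame of $E$ which does phase retrieval in every fiber.*

Every larger size is obtained by appending zero sections. Moving Parseval frames are constructed in [3], [10], and equi-norm ones in [2], [9], without a phase retrieval requirement. That requirement was introduced by Favazza, Frank, Freeman, Ghoreishi, King, and Randrianarivony, who proved the following.

**Proposition 1.** *[7] A rank $n$ bundle $E$ satisfies $\operatorname{pr}(E)=2n-1$ if and only if it is trivial.*

They also showed that $\operatorname{pr}=4$ for the tangent bundles of the Möbius strip and the Klein bottle, and asked which sizes occur for a given bundle, with or without the equi-norm condition. Their four sections use one spare vector to permute the other three around a loop. This suggests fixing the number of sections and asking about the bundle instead.

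**Question.** *Phase retrieval with $2n-1$ sections forces a trivialization. What structure is forced by phase retrieval with $2n$ sections?*

We show that the bundle must be **flat**, meaning that it has local trivializations with locally constant transition functions in $GL_n(\mathbb R)$. Section II proves that in rank at least three, a reflection around a loop is the only twisting which can occur. Section III shows that in rank two, a hyperbolic surface takes the place of the circle. Section IV answers both questions of [7] for the tangent bundles of spheres and closed $3$-manifolds.

We will use the following standard observations without further comment.

**Lemma 1.** *If $m$ sections of $E$ have the complement property in every fiber, then $\operatorname{pr}(E)\leq m$. Thus $\operatorname{pr}(E)$ depends only on the isomorphism class of $E$ and does not increase under pullback. If $N$ sections span every fiber, then $\operatorname{pr}(E)\leq 2N-1$.*

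*Proof.* Surjective linear maps preserve the complement property. For the first claim, replace $f_i$ by $S^{-1/2}f_i$. For the last, apply a surjection $\underline{\mathbb R}^N\to E$ to $2N-1$ vectors with the complement property in $\mathbb R^N$. □

Isomorphic bundles are isometric by polar decomposition, so the existence of equi-norm frames is also a property of the isomorphism class.

## II. Rigidity in rank at least three

To obtain equi-norm frames we use a normalization due to Barthe [4] and Forster [8]. A closely related Kempf–Ness argument is applied to bundles in [2]. We include the proof because we need continuous dependence on the base point.

**Lemma 2.** *Let $(f_i)_{i=1}^m$ be nowhere zero sections of a rank $n$ bundle $E$. Suppose that for $0<k<n$, each $k$-dimensional subspace of each fiber $E_x$ contains $f_i(x)$ for fewer than $km/n$ indices $i$. Then there are continuous positive functions $c_i$ and an automorphism $T$ of $E$ such that $(c_iTf_i)_{i=1}^m$ is an equi-norm moving Parseval frame. It does phase retrieval if $(f_i)_{i=1}^m$ does.*

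*Proof.* For an index set $I$, let $f_I$ denote the wedge product of $(f_i)_{i\in I}$ in increasing order. Fix a fiber. On the hyperplane $P=\{t\in\mathbb R^m:\sum t_i=0\}$, put $S_t=\sum e^{t_i}f_if_i^*$. The Cauchy–Binet formula gives
$$\Phi(t):=\log\det S_t=\log\sum_{|I|=n}\|f_I\|^2\exp\Big(\sum_{i\in I}t_i\Big).$$

Let $0\neq t\in P$, and reorder so that $t_1\geq\dots\geq t_m$. By hypothesis, the rank $r_s$ of $f_1,\dots,f_s$ exceeds $sn/m$ for $1\leq s<m$, and $r_m=n$. The basis $I$ chosen greedily in this order therefore satisfies
$$\sum_{i\in I}t_i=\sum_{s=1}^{m-1}(t_s-t_{s+1})\Big(r_s-\frac{sn}{m}\Big)>0.\tag{1}$$
Hence $\Phi$ tends to infinity at infinity on $P$.

At any point of $P$, the second derivative of $\Phi$ in the direction $t$ is the variance of $\sum_{i\in I}t_i$ for a probability measure which gives every basis $I$ positive mass. Applying (1) to $t$ and to $-t$ shows that this variance is positive. Thus $\Phi$ has a unique critical point $t(x)$, which is nondegenerate and so depends continuously on $x$ by the implicit function theorem.

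At this point the partial derivatives $e^{t_i}\langle S_t^{-1}f_i,f_i\rangle$ are all equal. Take $c_i=e^{t_i/2}$ and $T=S_t^{-1/2}$. These operations preserve the complement property. □

For $2n$ vectors in an $n$-dimensional space, the complement property is equivalent to the following two conditions together.

- **(A)** Any $n+1$ of the vectors span.
- **(B)** For $|I|=n$, the products $f_I$ and $f_{I^c}$ are not both zero.

By (A), a bundle with $2n$ such sections is determined by the single linear relation among the first $n+1$ of them. We will deform this relation, beginning on the set where it involves only three sections.

**Theorem 1.** *Let $E\to M$ have rank $n\geq3$. The following are equivalent.*

1. *$\operatorname{pr}(E)\leq 2n$.*
2. *$E\cong h^*\mu\oplus\underline{\mathbb R}^{n-1}$ for some $h:M\to S^1$, that is, $E$ is pulled back from a circle.*
3. *$E$ has an equi-norm moving Parseval frame of $2n$ sections which does phase retrieval.*

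*In particular, no orientable bundle of rank $n\geq3$ has phase retrieval number $2n$.*

*Proof.* We first show that 1 implies 2. Let $(f_i)_{i=1}^{2n}$ do phase retrieval, and let $D=\Lambda^nE$. Define sections of $D$ by
$$p=f_{\{n+1,\dots,2n\}},\qquad q=f_{\{1,\dots,n\}},\qquad a_i=(-1)^if_{\{1,\dots,n+1\}\setminus\{i\}}\quad(1\leq i\leq n+1).$$

A nowhere zero section $s$ of $D^{\oplus(n+1)}$ is an injection $D^*\to\underline{\mathbb R}^{n+1}$. Denote its cokernel by $Q(s)$. A homotopy through nowhere zero sections does not change the isomorphism class of $Q(s)$.

By (A), $a=(a_1,\dots,a_{n+1})$ is nowhere zero. Cramer's rule gives $\sum a_i\otimes f_i=0$, so $Q(a)\cong E$. By (B), the map $h=[p:q]:M\to\mathbb{RP}^1\cong S^1$ is well defined, and
$$Q(p,q,0,\dots,0)\cong h^*\mu\oplus\underline{\mathbb R}^{n-1}.$$
It therefore suffices to join $a$ to $(p,q,0,\dots,0)$ through nowhere zero sections.

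Write $a=(a',a'')$ with $a'=(a_1,a_2,a_3)$, and let $W$ be the closed set where $a''=0$. Since $n\geq3$, the section $a_{n+1}=\pm q$ is a coordinate of $a''$. On $W$ we thus have $q=0$, and hence $p\neq0$. We use $p$ to identify $D|_W$ with $\underline{\mathbb R}$. Then $a'$ is a map $W\to\mathbb R^3\setminus\{0\}$, the section $(p,q,0)$ becomes the constant $e_1=(1,0,0)$, and
$$a_1f_1+a_2f_2+a_3f_3=0\quad\text{on }W.\tag{2}$$

Let $K=\{n+2,\dots,2n\}$, and define $b:W\to\mathbb R^3$ by $b_i=f_i\wedge f_K$. This map has three properties.

- We have $\langle a',b\rangle=0$, by wedging (2) with $f_K$.
- We have $b\neq0$. Indeed, $(f_j)_{j\in K}$ spans a hyperplane because $p\neq0$, and by (A) this hyperplane cannot contain all of $f_1,f_2,f_3$.
- We have $(a_1,b_1)\neq(0,0)$. This is (B) for $I=\{2,\dots,n+1\}$, whose complement is $\{1\}\cup K$.

By the first two properties, the cross product $c=a'\times b$ is nowhere zero. It is orthogonal to $a'$ and $b$, so by the third it is never a multiple of $e_1$. The straight segments from $a'$ to $c$ and from $c$ to $e_1$ therefore avoid the origin. They give a homotopy over $W$ from $a'$ to $(p,q,0)$ through nowhere zero sections of $D^{\oplus3}$.

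Apply the Tietze extension theorem for sections to the closed subset $(W\times[0,1])\cup(M\times\{0,1\})$ of $M\times[0,1]$. It extends our homotopy to sections $s_t$ of $D^{\oplus3}$ over $M$, with $s_0=a'$ and $s_1=(p,q,0)$. The section $(s_t,a'')$ is nowhere zero, because $s_t\neq0$ on $W$ and $a''\neq0$ off $W$. We finish with the homotopy $(p,q,0,(1-t)a'')$, which is nowhere zero by (B).

To show that 2 implies 3, it is enough to treat $\mu\oplus\underline{\mathbb R}^{n-1}$ over $S^1$. A family of $2n$ sections of this bundle is a path $F(t)$ of $n\times2n$ matrices with $F(1)=RF(0)$, where $R$ is a fixed reflection. Let $Z$ be the set of matrices which violate (A), violate (B), or have $n-1$ dependent columns. The $u\times v$ matrices of rank $r$ form a submanifold of codimension $(u-r)(v-r)$. Hence the closed set $Z$ is a finite union of submanifolds of codimension at least two. Its complement is path connected and invariant under $R$, so we may choose $F$ to avoid $Z$.

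A subspace of dimension $k\leq n-2$ then contains at most $k$ columns of $F(t)$, and a hyperplane contains at most $n<2(n-1)$. Lemma 2 gives the required frame.

Clearly 3 implies 1. Finally, if a bundle as in 2 is orientable, then $h^*\mu$ is trivial and $\operatorname{pr}(E)=2n-1$. □

## III. Phase retrieval for plane bundles

Identify $\mathbb R^2$ with $\mathbb C$. For vectors $z_1,\dots,z_m$ we have
$$\sum\langle v,z_j\rangle z_j=\tfrac12\Big(\sum|z_j|^2\Big)v+\tfrac12\Big(\sum z_j^2\Big)\bar v .$$
Thus a nonzero family is a tight frame exactly when $\sum z_j^2=0$. This use of squares is familiar from frame theory [11] and polygon spaces [12]. See also [6] for the spaces of equi-norm tight frames of four and five vectors in the plane. Our starting point is that phase retrieval is itself a frame condition on the squares.

**Lemma 3.** *A tight frame $(z_j)_{j=1}^m$ of $\mathbb R^2$ does phase retrieval if and only if $(z_j^2)_{j=1}^m$ spans $\mathbb R^2$.*

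*Proof.* The complement property says that the nonzero $z_j$ occupy at least three lines. Equivalently, their squares occupy at least three rays, in which case the squares span. Conversely, spanning vectors which occupy only two rays cannot sum to zero. □

We will make the frame of squares tight as well. For $m\geq3$, this leads to the variety
$$V_m=\Big\{[z]\in\mathbb{CP}^{m-1}:\ \sum z_j^2=\sum z_j^4=0\Big\}.$$
If the gradients of the two equations were dependent at a point of $V_m$, then all nonzero $z_j^2$ would be equal, contradicting $\sum z_j^2=0$. So $V_m$ is a smooth complete intersection of complex dimension $m-3$ and degree $8$. It is connected when $m\geq4$.

The map $[z]\mapsto\operatorname{span}(\operatorname{Re}z,\operatorname{Im}z)$ is a double covering from $V_m$ onto a closed submanifold $N_m$ of the Grassmannian of planes in $\mathbb R^m$. Its deck transformation is complex conjugation. Let $\gamma$ be the tautological plane bundle over $N_m$. Taking real parts identifies the tautological complex line bundle $\mathcal O(-1)$ on $V_m$ with the pullback of $\gamma$. Conjugation reverses the resulting orientation, so $V_m\to N_m$ is the orientation cover of $\gamma$.

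**Theorem 2.** *Let $m\geq3$. A plane bundle $E\to M$ satisfies $\operatorname{pr}(E)\leq m$ if and only if $E\cong\varphi^*\gamma$ for some $\varphi:M\to N_m$. If $E$ is oriented, this holds if and only if $E$ is isomorphic, as an oriented bundle, to the pullback of $\mathcal O(-1)$ by a map $M\to V_m$.*

*Proof.* Projecting the standard basis of $\mathbb R^m$ gives a moving Parseval frame of $\gamma$. Scale a representative of $[z]\in V_m$ so that $\operatorname{Re}z,\operatorname{Im}z$ are orthonormal. In this basis of the corresponding plane, the frame is $(z_j)$. As $\sum z_j^4=0$, the squares form a tight frame. Lemma 3 gives $\operatorname{pr}(\gamma)\leq m$, and the same bound holds for every pullback.

Conversely, let $(f_j)_{j=1}^m$ be a moving Parseval frame of $E$ which does phase retrieval. In a local isometric trivialization, write $f_j=z_j\in\mathbb C$ and $w_j=z_j^2$. By Lemma 3, the real operator $A=\sum\langle\cdot,w_j\rangle w_j$ on $\mathbb R^2$ is positive definite. Put $u_j=A^{-1/2}w_j$. Then $\sum u_j=0$ by linearity, and $\sum u_j^2=0$ because $(u_j)$ is Parseval.

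Since $A^{-1/2}$ is positive definite, $\operatorname{Re}(u_j/w_j)>0$ whenever $w_j\neq0$. Using the principal square root, set
$$\zeta_j=z_j\sqrt{u_j/w_j}\quad\text{if }z_j\neq0,\qquad\zeta_j=0\quad\text{if }z_j=0.$$
The ratios $u_j/w_j$ are locally bounded, so $\zeta_j$ is continuous. A rotation of the trivialization leaves these ratios unchanged, and a reflection conjugates them. Hence the $\zeta_j$ define global sections of $E$.

We have $\zeta_j^2=u_j$, so $\zeta\neq0$ and $\sum\zeta_j^2=\sum\zeta_j^4=0$. The map $v\mapsto(\langle v,\zeta_j(x)\rangle)_{j=1}^m$ is therefore an isomorphism from $E_x$ onto the plane
$$\varphi(x)=\operatorname{span}(\operatorname{Re}\zeta(x),\operatorname{Im}\zeta(x))\in N_m.$$
Thus $E\cong\varphi^*\gamma$. An orientation of $E$ selects the required lift of $\varphi$ to $V_m$. □

One consequence is that a strongly twisted bundle can do phase retrieval with few sections only if its base has a large amount of homology.

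**Corollary 1.** *Let $E$ be an oriented plane bundle over a closed connected oriented manifold $M$ of dimension $2k\geq2$. Suppose that its Euler class satisfies $\nu=\langle e(E)^k,[M]\rangle\neq0$. Then $\operatorname{pr}(E)\geq k+3$. If equality holds, then $8$ divides $\nu$ and $b_k(M)\geq(3^{k+3}-9)/4$.*

*Proof.* Let $m=\operatorname{pr}(E)$. The class $e(E)^k$ is pulled back from $V_m$, so $m-3\geq k$. If equality holds, the map $M\to V_m$ has degree $\pm\nu/8\neq0$, and is therefore injective on rational cohomology.

The Chern class formula for a complete intersection shows that $\chi(V_m)$ is the coefficient of $t^{m-3}$ in $8(1+t)^m/((1+2t)(1+4t))$. Computing it by residues gives
$$\chi(V_m)=m-\tfrac34+(-1)^m\big(1-\tfrac14\,3^m\big).\tag{3}$$
By the Lefschetz hyperplane theorem, $V_m$ has the Betti numbers of $\mathbb{CP}^k$ outside degree $k$. Hence $b_k(V_m)\geq|\chi(V_m)-k-1|\geq(3^m-9)/4$. □

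We now take $m=4$. Recall that a plane bundle over a closed connected surface $\Sigma$ is classified by $w_1(E)$ together with its twisted Euler class, taken up to sign. By Poincaré duality, this class lies in a group isomorphic to $\mathbb Z/2$ if $w_1(E)\neq w_1(\Sigma)$. If $w_1(E)=w_1(\Sigma)$, the group is $\mathbb Z$, and we call the class the *Euler number*.

By (3), $\chi(V_4)=-16$, so $V_4$ has genus nine. Conjugation reverses its orientation. Thus $N_4$ is a non-orientable surface whose orientation cover is $V_4$. Since $V_4$ has degree $8$, we obtain
$$\chi(N_4)=-8,\qquad w_1(\gamma)=w_1(N_4),\qquad|e(\gamma)|=4.\tag{4}$$
We can now answer the question from the introduction.

**Theorem 3.** *For every $n\geq1$, a rank $n$ bundle $E$ with $\operatorname{pr}(E)\leq2n$ is flat.*

*Proof.* Line bundles are flat, and Theorem 1 covers $n\geq3$. By Theorem 2, it remains to show that $\gamma\to N_4$ is flat.

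The projectivization of $\gamma$ is a circle bundle with structure group $O(2)/\{\pm1\}\cong O(2)$. It has the same $w_1$ as $\gamma$ and twice its Euler number. By (4), it is isomorphic to the unit tangent bundle of $N_4$. A hyperbolic metric on $N_4$ makes this bundle flat once its structure group is enlarged to $\operatorname{Isom}(\mathbb H^2)=PGL_2(\mathbb R)$.

The group of matrices with determinant $\pm1$ is a double cover of $PGL_2(\mathbb R)$. Over contractible open sets, the flat trivializations therefore lift to area preserving trivializations of $\gamma$. Their transition functions are continuous and are locally constant up to sign, so they are locally constant. □

Milnor [15] proved that an oriented plane bundle over a closed oriented surface of genus $g\geq1$ is flat exactly when $|e|\leq g-1$. Four sections impose the same inequality, together with a congruence. We use Kneser's theorem [14]: if a map $X\to Y$ of closed connected oriented surfaces has degree $\delta\neq0$ and $\chi(Y)<0$, then $\chi(X)\leq|\delta|\chi(Y)$.

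**Theorem 4.** *Let $E$ be a plane bundle over a closed connected surface $\Sigma$. Then $\operatorname{pr}(E)\leq4$ if and only if $E$ is pulled back from a circle or all of the following hold.*

1. *$w_1(E)=w_1(\Sigma)$ and $\chi(\Sigma)$ is even.*
2. *The Euler number $e$ of $E$ satisfies $0<2|e|\leq-\chi(\Sigma)$.*
3. *The number $e$ is divisible by $8$ if $\Sigma$ is orientable, and by $4$ if it is not.*

*In all other cases $\operatorname{pr}(E)=5$.*

*Proof.* By the Lefschetz hyperplane theorem, $V_5\to\mathbb{CP}^\infty=BSO(2)$ is $2$-connected. It covers the map $N_5\to BO(2)$ which classifies $\gamma$, so that map is $2$-connected too. Every plane bundle over a surface is thus pulled back from $N_5$, and $\operatorname{pr}(E)\leq5$.

Suppose that $E\cong\varphi^*\gamma$ with $\varphi:\Sigma\to N_4$. On a closed surface, $w_1^2$ is the Euler characteristic modulo $2$, and a class in $H^1(\,\cdot\,;\mathbb Z/2)$ with square zero lifts to an integral class. By (4), $\Lambda^2\gamma$ is therefore pulled back from a circle. Hence so is $\Lambda^2E$, and $w_1(E)^2=0$.

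If the twisted Euler class of $E$ vanishes, then $E\cong\Lambda^2E\oplus\underline{\mathbb R}$ is pulled back from a circle. Assume that it does not vanish. By (4) it is divisible by $4$, so it cannot lie in $\mathbb Z/2$. Thus $w_1(E)=w_1(\Sigma)$, and $w_1(\Sigma)^2=0$ shows that $\chi(\Sigma)$ is even.

If $\Sigma$ is orientable, then $\varphi$ lifts to a map $\Sigma\to V_4$ of some degree $\delta$. We get $|e|=8|\delta|$, and Kneser's theorem gives $-\chi(\Sigma)\geq16|\delta|=2|e|$. If $\Sigma$ is not orientable, we apply this argument to its orientation cover, where both $e$ and $\chi$ are doubled. This proves 2 and 3.

For the converse, both plane bundles over $S^1$ are pulled back from $N_4$, since $\gamma$ is not orientable. Now assume 1–3. If $\Sigma$ is orientable, let $Y$ be a connected cover of $V_4$ with $|e|/8$ sheets. Otherwise, let $Y$ be a connected non-orientable cover of $N_4$ with $|e|/4$ sheets. To construct the latter, write $N_4$ as a torus with eight cross-caps and pull back a cyclic cover of the torus.

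In both cases $\chi(Y)=-2|e|$, so by 1 and 2 the surface $\Sigma$ is obtained from $Y$ by adding handles. Collapse these handles and then map $Y$ to $N_4$. The pullback of $\gamma$ has first Stiefel–Whitney class $w_1(\Sigma)$ and Euler number $\pm e$. It is therefore isomorphic to $E$. □

In particular, nine is the smallest genus of a closed oriented surface carrying an oriented plane bundle with phase retrieval number four.

## IV. Phase retrieval for tangent bundles

For hypersurfaces, the preceding lower bounds meet the upper bound of Lemma 1.

**Corollary 2.** *Let $M$ be a closed connected smooth manifold of dimension $n\geq2$ such that $n+1$ vector fields span $TM$, as happens when $M$ immerses in $\mathbb R^{n+1}$. Then*
$$\operatorname{pr}(TM)=\begin{cases}2n-1&\text{if $TM$ is trivial,}\\ 2n&\text{if $TM$ is nontrivial and pulled back from a circle,}\\ 2n+1&\text{otherwise.}\end{cases}$$
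*The middle case does not occur when $M$ is orientable.*

*Proof.* Combine Proposition 1, Lemma 1, and Theorems 1 and 4. When $n=2$ we have $|e(TM)|=|\chi(M)|$, so condition 2 of Theorem 4 always fails. □

In dimension at least three, requiring equal norms costs no extra vector fields, provided that a nowhere zero field exists.

**Theorem 5.** *Let $M$ be a closed connected smooth manifold of dimension $n\geq3$. Then $TM$ has an equi-norm moving Parseval frame of $m$ sections which does phase retrieval if and only if $\chi(M)=0$ and $m\geq\operatorname{pr}(TM)$.*

*Proof.* Necessity follows from the Poincaré–Hopf theorem. For sufficiency, if $m=2n-1$ then $TM$ is trivial, and we apply Lemma 2 to constant vectors in general position. The case $m=2n$ is Theorem 1.

Let $m\geq2n+1$, and let $(f_i)_{i=1}^m$ have the complement property everywhere. For disjoint index sets $I,J$, prescribing the ranks $r,r'$ of the corresponding subfamilies is a condition of codimension
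$$(n-r)(|I|-r)+(n-r')(|J|-r').\tag{5}$$
Call a family *generic* if it is smooth and transverse to all of these conditions. Generic families are uniformly dense. Since $M$ is compact, small perturbations preserve the complement property and keep nowhere zero fields nowhere zero.

Assume that the family is generic, and fix $i$. Let $\Omega$ be the open set where $(f_j)_{j\neq i}$ has the complement property. By (5), its complement is a finite union of submanifolds of codimension at least $m-2n+1\geq2$. Hence $\Omega$ is connected. It contains the finitely many zeros of $f_i$, so these lie in the interior of an embedded closed ball $B\subseteq\Omega$.

The indices of these zeros sum to $\chi(M)=0$. We may therefore redefine $f_i$ inside $B$ so that it has no zeros. The complement property survives because $B\subseteq\Omega$. Perturbing and repeating for each $i$, we obtain a generic family of nowhere zero fields with the complement property.

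It remains to check the hypothesis of Lemma 2. Suppose that $s$ of the vectors lie in a subspace of dimension $k$, where $0<k<n$. By genericity, $(n-k)(s-k)\leq n$. If $k\leq n-2$, then $(n-k)(k+1)>n$, so $s\leq2k<km/n$.

If $k=n-1$, then $s\leq2n-1$, and the complement property also gives $s\leq m-n$. For $m<n^2$ we have $m-n<(n-1)m/n$. For $m\geq n^2$ we have $2n-1<n(n-1)\leq(n-1)m/n$. Thus $s<km/n$ in all cases, and Lemma 2 applies. □

We finish with three families of examples.

*Spheres.* The sphere $S^n$ is parallelizable exactly when $n=1,3,7$ [5], [13]. For every other $n\geq2$, Corollary 2 gives
$$\operatorname{pr}(TS^n)=2n+1.$$
For these $n$, equi-norm frames doing phase retrieval exist exactly when $n$ is odd and $m\geq2n+1$. By [2, Corollary 1.3], the odd spheres have equi-norm moving Parseval frames of $2n$ sections. Theorem 1 shows that when $n\neq1,3,7$, each such frame fails phase retrieval in some fiber.

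*Closed surfaces.* Every closed connected surface immerses in $\mathbb R^3$, and a plane bundle pulled back from a circle has a nowhere zero section. The phase retrieval number of the tangent bundle is therefore $3$ for the torus, $4$ for the Klein bottle, and $5$ for all other closed connected surfaces. So the Klein bottle example of [7] is the only one of its kind.

*Closed $3$-manifolds.* Let $M$ be closed and connected of dimension three. Bundles of rank at least three over $M$ are classified by their rank, $w_1$, and $w_2$, and Wu's formula gives $w_2(M)=w_1(M)^2$. Hence $TM\oplus\Lambda^3TM$ is trivial, and Corollary 2 applies. The same facts show that $TM$ is pulled back from a circle exactly when $w_1(M)$ lifts to $H^1(M;\mathbb Z)$. Thus $\operatorname{pr}(TM)$ is $5$ if $M$ is orientable, $6$ if $w_1(M)$ is nonzero and has an integral lift, and $7$ otherwise, as for $\mathbb{RP}^2\times S^1$. Since $\chi(M)=0$, each of these values and every larger size is attained by an equi-norm frame.

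## References

[1] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase", Appl. Comput. Harmon. Anal., **20** (2006), 345–356.

[2] S. A. Ballas, F. Karabatman, T. Needham, and C. Shonkwiler, "The equal-norm Grassmannian: topology and applications to frame fields", arXiv:2610.38669 (2026).

[3] S. A. Ballas, T. Needham, and C. Shonkwiler, "On the existence of Parseval frames for vector bundles", arXiv:2312.13488 (2023).

[4] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality", Invent. Math., **134** (1998), 335–361.

[5] R. Bott and J. Milnor, "On the parallelizability of the spheres", Bull. Amer. Math. Soc., **64** (1958), 87–89.

[6] K. Dykema and N. Strawn, "Manifold structure of spaces of spherical tight frames", Int. J. Pure Appl. Math., **28** (2006), 217–256.

[7] K. Favazza, O. Frank, D. Freeman, D. Ghoreishi, B. King, and N. L. Randrianarivony, "Frames and phase retrieval for vector bundles".

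[8] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity", J. Comput. System Sci., **65** (2002), 612–625.

[9] D. Freeman, R. Hotovy, and E. Martin, "Moving finite unit norm tight frames for $S^n$", Illinois J. Math., **58** (2014), 311–322.

[10] D. Freeman, D. Poore, A. R. Wei, and M. Wyse, "Moving Parseval frames for vector bundles", Houston J. Math., **40** (2014), 817–832.

[11] V. K. Goyal, J. Kovačević, and J. A. Kelner, "Quantized frame expansions with erasures", Appl. Comput. Harmon. Anal., **10** (2001), 203–233.

[12] J.-C. Hausmann and A. Knutson, "Polygon spaces and Grassmannians", Enseign. Math., **43** (1997), 173–198.

[13] M. Kervaire, "Non-parallelizability of the $n$-sphere for $n>7$", Proc. Natl. Acad. Sci. USA, **44** (1958), 280–283.

[14] H. Kneser, "Die kleinste Bedeckungszahl innerhalb einer Klasse von Flächenabbildungen", Math. Ann., **103** (1930), 347–358.

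[15] J. Milnor, "On the existence of a connection with curvature zero", Comment. Math. Helv., **32** (1958), 215–223.
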